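\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\rm T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\knorm}[1]{\lVert#1\rVert_{(k)}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The restricted isometry constant of an arbitrary Kronecker product, up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spark and the mutual incoherence of a Kronecker product are known exactly in terms of its factors. For the restricted isometry constant $\delta_k$, the known lower and upper bounds can be far apart. We give a formula that determines $\min\{1,\delta_k\}$ up to a universal constant, for every $k$ and for any number of arbitrary factors with normalized columns. We also show that no formula using only the restricted isometry constants of the factors can do this.
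\end{abstract}

\section{Introduction}
We consider the recovery of a sparse vector $x$ from a linear system $Ax=b$ with coefficient matrix
\begin{equation}\label{kp}
A=A_1\otimes\cdots\otimes A_N,\qquad A_i\in\R^{m_i,n_i},
\end{equation}
where all columns of the factors have Euclidean norm one. The usual recovery guarantees involve the spark, the mutual incoherence, or the restricted isometry constant $\delta_k^A$, see \cite{Can08,CanT05,DonE03}. Since $A$ is much larger than its factors, one wants to read these quantities off the factors.

Jokar and Mehrmann \cite{JokM09} found exact formulas for the spark and the mutual incoherence. For the third quantity they proved the left inequality in
\begin{equation}\label{known}
\max_i\delta_k^{A_i}\ \le\ \delta_k^A\ \le\ \prod_{i=1}^N(1+\delta_k^{A_i})-1 .
\end{equation}
The right inequality is due to Duarte and Baraniuk \cite{DuaB12}. Roth et al.\ \cite{RotFKEW18} proved a product bound for hierarchically sparse vectors. He and Joseph \cite{HeJ24} sharpened (\ref{known}) for two factors, by maximizing over individual orders $k_i$ with $\sum_i(k_i-1)\le k-1$; see \cite{HeJ26} for their treatment of more factors. These bounds use only restricted isometry constants of the factors. We will see that every bound of this kind is off by a factor of order at least $k^{1/4}/\log k$ on some matrices.

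Our main result, Theorem~\ref{main}, gives the correct order for each individual matrix (\ref{kp}). It states that
\[
\tfrac1{60}\min\{1,\gamma_k\}\ \le\ \min\{1,\delta_k^A\}\ \le\ 600\min\{1,\gamma_k\},
\qquad
\gamma_k=\max\big\{\max_i\delta_k^{A_i},\,\alpha_k,\,\beta_k\big\}.
\]
The two terms that supplement the bound of \cite{JokM09} are obtained by testing each factor separately, on a set of columns and a unit vector. The factors are coupled only by one scalar constraint on the sizes of the sets and the entropies of the vectors. The truncation at $1$ is natural, since the restricted isometry property requires $\delta_k^A<1$. The numerical constants are not optimized, and for few factors those of (\ref{known}) are better.

The quantity $\gamma_k$ is defined in Section~\ref{sec:not}. In Section~\ref{sec:sum} we solve the corresponding problem for Kronecker sums. This contains the problem of the largest eigenvalue of an induced subgraph of the hypercube, for which asymptotically sharp results are due to Samorodnitsky \cite{Sam08} and to Bollob\'as, Lee and Letzter \cite{BolLL18}. In Section~\ref{sec:prod} we pass from sums to products and derive some consequences.

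\section{Notation and preliminaries}\label{sec:not}
Throughout, $k\ge2$ is an integer, $[n]=\{1,\dots,n\}$, and logarithms are natural. We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $x_S$ for a subvector and $Y[S]$ for a principal submatrix. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. On symmetric matrices we use the norm
\[
\knorm{Y}:=\max_{\#S\le k}\norm{Y[S]}
=\max\{\abs{\ip{x}{Yx}}:\ \norm{x}=1,\ x\text{ is $k$-sparse}\}.
\]

\begin{definition}\cite{CanT05,DonE03}
For a matrix $B$ with normalized columns, the \emph{$k$-restricted isometry constant} is $\delta_k^B:=\knorm{B\T B-I}$. The \emph{mutual incoherence} $\mathcal M(B)$ is the largest modulus of an entry of $B\T B-I$.
\end{definition}

\begin{lemma}\cite{Can08}\label{candes}
If $\delta_{2k}^A<\sqrt2-1$, then every $k$-sparse solution of $Ax=b$ is the unique solution of minimal $\ell_1$-norm.
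\end{lemma}

The \emph{entropy} of a unit vector $x$ is $H(x):=-\sum_a x_a^2\log x_a^2$, with $0\log0=0$. It is the Shannon entropy of the distribution $(x_a^2)_a$. The next lemma follows from the chain rule and the fact that conditioning reduces entropy.

\begin{lemma}\cite{CovT06}\label{han}
If a random vector $X=(X_1,\dots,X_N)$ takes at most $s$ values, then
$\sum_i H\big(X_i\mid (X_j)_{j\ne i}\big)\le H(X)\le\log s$.
\end{lemma}

From now on $E_i\in\R^{n_i,n_i}$, $i\in[N]$, are symmetric matrices with zero diagonal. When we discuss (\ref{kp}), we take $E_i=A_i\T A_i-I$, so that $\knorm{E_i}=\delta_k^{A_i}$.

\begin{definition}\label{gamma}
A \emph{selection} consists of a nonempty set $J\subseteq[N]$ and, for each $i\in J$, a set $T_i\subseteq[n_i]$ of size $1\le t_i\le k$ and a unit vector $x_i\in\R^{T_i}$, which may have zero entries. We write $F_i:=E_i[T_i]$. The selection is \emph{admissible} if
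\begin{equation}\label{adm}
\Big(\sum_{i\in J}t_i\Big)\exp\Big(\sum_{i\in J}H(x_i)\Big)\le k .
\end{equation}
Maximizing over all admissible selections, we set
\[
\alpha_k:=\max\sum_{i\in J}\abs{\ip{x_i}{F_ix_i}},\qquad
\beta_k:=\max\Big(\sum_{i\in J}\norm{F_ix_i}^2\Big)^{1/2}.
\]
Finally, $\gamma_k:=\max\{\max_i\knorm{E_i},\,\alpha_k,\,\beta_k\}$.
\end{definition}

We index vectors of length $n_1\cdots n_N$ by the \emph{points} of $[n_1]\times\cdots\times[n_N]$. Let $\hat E_i:=I\otimes\cdots\otimes E_i\otimes\cdots\otimes I$, with $E_i$ in position $i$. For $J\subseteq[N]$ put
\[
M_J:=\sum_{i\in J}\hat E_i,\qquad G_J:=\prod_{i\in J}(I+\hat E_i),\qquad M:=M_{[N]},\qquad G:=G_{[N]}.
\]
Thus $M$ is the Kronecker sum of the $E_i$, and $G=A\T A$ in the case (\ref{kp}). We say that $Y$ \emph{acts on $J$} if $Y=Y'\otimes I$ after the coordinates in $J$ are moved to the front, with $Y'$ indexed by these coordinates. For symmetric $Y$ we then have $\knorm{Y}=\knorm{Y'}$, because $Y$ is a direct sum of copies of $Y'$.

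The following lemma records the two observations behind (\ref{known}), cf.\ \cite{DuaB12,JokM09}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For $J\subseteq[N]$ we have $\knorm{M_J}\le\knorm{M}$ and $\knorm{G_J-I}\le\knorm{G-I}$.
\item[(b)] If symmetric matrices $Y_1,\dots,Y_r$ act on pairwise disjoint sets, then $\knorm{Y_1\cdots Y_r}\le\prod_j\knorm{Y_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Group the points by their coordinates outside $J$. Then $M_J$ and $G_J$ are block diagonal. Their diagonal blocks agree with those of $M$ and $G$, since the $E_i$ have zero diagonal.

(b) A set $S$ of at most $k$ points lies in the product of its projections $S_1,\dots,S_r$ onto the given sets of coordinates and its projection onto the remaining coordinates. Hence $(Y_1\cdots Y_r)[S]$ is a principal submatrix of $Y_1'[S_1]\otimes\cdots\otimes Y_r'[S_r]\otimes I$, where $\#S_j\le k$.
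\end{proof}

We will repeatedly cut a selection into smaller ones.

\begin{lemma}\label{split}
Let $q\ge1$ be an integer and let $w_i\ge0$, $i\in J$, have sum at most $q$. Then $J$ can be partitioned into at most $q-1$ single indices and at most $q$ groups, each group having total weight at most $1$.
\end{lemma}
\begin{proof}
Place consecutive intervals of lengths $w_i$ in $[0,q]$. At most $q-1$ of them have an integer in their interior. Each of the others lies in one of $[0,1],\dots,[q-1,q]$.
\end{proof}

\begin{lemma}\label{scale}
For any selection and any real $K>1$ put
\[
W:=\frac1{\log K}\sum_{i\in J}H(x_i)+\frac Kk\sum_{i\in J}t_i .
\]
Then $\sum_i\abs{\ip{x_i}{F_ix_i}}\le(2W+1)\gamma_k$ and $\sum_i\norm{F_ix_i}^2\le(2W+1)\gamma_k^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{split} with $w_i=H(x_i)/\log K+Kt_i/k$ and $q=\lceil W\rceil$. A group has total entropy at most $\log K$ and total size at most $k/K$, so it is admissible. For a single index we have $\norm{F_i}\le\knorm{E_i}\le\gamma_k$. There are at most $2q-1\le2W+1$ parts.
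\end{proof}

\section{Sparse vectors and Kronecker sums}\label{sec:sum}
In this section we show that $\knorm{M}$ has the order of $\gamma_k$. For the lower bound we restrict a rank-one tensor to its typical set, as is customary in information theory \cite{CovT06}.

\begin{theorem}\label{lower}
We have $\gamma_k\le30\knorm{M}$.
\end{theorem}
\begin{proof}
Let $\sigma:=\knorm{M}$. Lemma~\ref{basic}(a) gives $\knorm{E_i}\le\sigma$. For an admissible selection put
\[
t:=\sum_it_i,\quad L:=\log\frac kt,\quad h:=\sum_iH(x_i),\quad
a:=\sum_i\abs{\ip{x_i}{F_ix_i}},\quad b^2:=\sum_i\norm{F_ix_i}^2 ,
\]
with $b\ge0$. Then $0\le h\le L$. We first assume that $h\le L/4$.

Let $V:=\prod_{i\in J}T_i$ and $x:=\bigotimes_{i\in J}x_i\in\R^V$, and give $u\in V$ the probability $x_u^2$. The variables $Z_i(u):=-\log\big((x_i)_{u_i}^2\big)$ are nonnegative, and $Z:=\sum_iZ_i$ has mean $h$. With $r_i:=\Prob(Z_i>L/2)^{1/2}$, Markov's inequality yields
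\begin{equation}\label{markov}
\Prob(Z\le L)\ge\tfrac34,\qquad \Prob(Z\le L/2)\ge\tfrac12,\qquad \sum_ir_i^2\le\tfrac12 .
\end{equation}
This also holds if $L=0$, since then $Z=0$ almost surely.

Let $f$ agree with $x$ on $U:=\{Z\le L\}$ and vanish elsewhere. Then $\frac34\le\norm{f}^2\le1$. Each point of $U$ has probability at least $e^{-L}$, so $\#U\le k/t$. The set $S$ of points of $V$ that differ from a point of $U$ in at most one coordinate therefore satisfies
\[
\#S\le\#U\Big(1+\sum_i(t_i-1)\Big)\le k .
\]
Let $\hat F_i$ denote $F_i$ acting on coordinate $i$ of $V$. For signs $\varepsilon_i$, the matrix $Q:=\sum_i\varepsilon_i\hat F_i$ is a principal submatrix of $M_{J_+}-M_{J_-}$, where $J_\pm=\{i:\varepsilon_i=\pm1\}$. Both $f$ and $Qf$ are supported in $S$. By Lemma~\ref{basic}(a),
\begin{equation}\label{Qf}
\norm{Qf}\le2\sigma\norm{f}.
\end{equation}
Averaging the square of (\ref{Qf}) over all signs gives $\sum_i\norm{\hat F_if}^2\le4\sigma^2$.

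Fix $i$, and fix the other coordinates in such a way that $\sum_{j\ne i}Z_j\le L/2$. By (\ref{markov}), these choices have total probability at least $\frac12$. The corresponding fibre of $f$ is $c\tilde x_i$, where $c^2$ is the probability of the choice and $\tilde x_i$ arises from $x_i$ by setting some entries with $Z_i>L/2$ to zero. Hence $\norm{F_i\tilde x_i}\ge\norm{F_ix_i}-\sigma r_i$. Summing squares over these fibres, we get
\[
\norm{F_ix_i}\le\sqrt2\,\norm{\hat F_if}+\sigma r_i .
\]
The triangle inequality now gives $b\le2\sqrt2\,\sigma+\sigma/\sqrt2=5\sigma/\sqrt2$.

Next let $\lambda_i:=\ip{x_i}{F_ix_i}$ and choose the signs so that $\varepsilon_i\lambda_i=\abs{\lambda_i}$. Then $Qx=ax+w$ with $w=\sum_i\varepsilon_i(\hat F_i-\lambda_iI)x$. The summands of $w$ are pairwise orthogonal, because $F_ix_i-\lambda_ix_i\perp x_i$. Thus $\norm{w}\le b$. Since $\ip{f}{x}=\norm{f}^2$, we obtain from (\ref{Qf})
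\[
a\norm{f}^2=\ip{Qf}{x}-\ip{f}{w}\le(2\sigma+b)\norm{f}.
\]
Consequently
\begin{equation}\label{ab}
a\le6.5\,\sigma,\qquad b^2\le12.5\,\sigma^2\qquad\text{whenever } h\le L/4 .
\end{equation}

If $h>L/4$, then $L>0$, and we apply Lemma~\ref{split} with $w_i=4H(x_i)/L$ and $q=4$. Passing to a group does not decrease $L$, so (\ref{ab}) applies to each group. Adding the three single indices, we get $a\le29\sigma$ and $b^2\le53\sigma^2$.
\end{proof}

For the upper bound we need the geometry of a set $S$ of at most $k$ points. A \emph{line} in direction $i$ is a maximal subset of $S$ whose points agree outside coordinate $i$, provided that it has at least two points. Distinct lines through a point have distinct directions and no further common point. For $u\in S$ let $D(u)$ be the sum of the sizes of the lines through $u$, with one longest line left out. Clearly $D(u)\le2k$.

The next lemma sorts the points into layers. Layers of vertices of large degree, enlarged to avoid overlaps, were used for compressed subsets of the cube in \cite{BolLL18}.

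\begin{lemma}\label{layers}
Let $K_j:=2^{2^j}$ for $j\ge-1$. There are sets $\emptyset=S_{-1}\subseteq S_0\subseteq S_1\subseteq\cdots$, eventually equal to $S$, such that for all $j\ge0$:
\begin{enumerate}
\item[(a)] $\#S_j\le K_j^4/2$;
\item[(b)] every $u\in S\setminus S_j$ has $D(u)\le2k/K_j$;
\item[(c)] every $u\in S\setminus S_j$ lies on at most one line that meets $S_{j-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $u$ a \emph{corner} of $(v,w)$ if $v,w\ne u$ lie on two distinct lines through $u$. Then $v$ and $w$ differ in exactly two coordinates, so a pair has at most two corners. For the lines $\ell$ through $u$, let the numbers $s_\ell:=\#\ell-1\ge\#\ell/2$ have sum $s$ and maximum $s^*$. The number of ordered pairs with corner $u$ is
\[
\sum_{\ell\ni u}s_\ell(s-s_\ell)\ge(s-s^*)^2\ge D(u)^2/4 .
\]
Hence $\sum_uD(u)^2\le8k^2$, and at most $2K_j^2$ points have $D(u)>2k/K_j$.

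If $K_j^4/2\ge k$, put $S_j:=S$. Otherwise let $S_j$ consist of $S_{j-1}$, the points with $D(u)>2k/K_j$, and all corners of pairs from $S_{j-1}$. Then (b) and (c) hold, and
\[
\#S_j\le\#S_{j-1}+2K_j^2+2\binom{\#S_{j-1}}2=(\#S_{j-1})^2+2K_j^2 .
\]
For $j=0$ this is $8=K_0^4/2$. For $j\ge1$ it is at most $K_j^4/4+2K_j^2\le K_j^4/2$, by induction and since $K_j\ge4$.
\end{proof}

On two consecutive layers we will use Lemma~\ref{han}. This is the tensorization step known from logarithmic Sobolev inequalities; such inequalities were applied to eigenvalues of subsets of the cube in \cite{Sam08}.

\begin{theorem}\label{upper}
We have $\knorm{M}\le100\,\gamma_k$.
\end{theorem}
\begin{proof}
Write $\gamma=\gamma_k$, and let $x$ be a unit vector supported in a set $S$ with $\#S\le k$. An entry $M_{u,v}$ vanishes unless $u$ and $v$ differ in exactly one coordinate. Therefore
\begin{equation}\label{lines}
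\ip{x}{Mx}=\sum_\ell\ip{x_\ell}{M[\ell]x_\ell}.
\end{equation}
For a line in direction $i$, the matrix $M[\ell]$ is a principal submatrix of $E_i$ of order at most $k$. In particular $\norm{M[\ell]}\le\gamma$.

Take the sets of Lemma~\ref{layers}. We claim that for $j\ge0$ every vector $y$ supported in $S_{j+1}\setminus S_{j-1}$ satisfies
\begin{equation}\label{twolayers}
\sum_\ell\abs{\ip{y_\ell}{M[\ell]y_\ell}}\le40\gamma\norm{y}^2,\qquad
\sum_\ell\norm{M[\ell]y_\ell}^2\le40\gamma^2\norm{y}^2 .
\end{equation}
We may assume $\norm{y}=1$ and disregard lines with $y_\ell=0$. Put $z_\ell:=y_\ell/\norm{y_\ell}$ and $h(u):=\sum_{\ell\ni u}H(z_\ell)$. For any numbers $\varphi_\ell$,
\begin{equation}\label{swap}
\sum_\ell\norm{y_\ell}^2\varphi_\ell=\sum_uy_u^2\sum_{\ell\ni u}\varphi_\ell .
\end{equation}
For $\varphi_\ell=H(z_\ell)$, the left side is the sum of conditional entropies in Lemma~\ref{han}, for a random point with distribution $(y_u^2)_u$. Hence
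\[
\sum_uy_u^2h(u)\le\log\#S_{j+1}\le4\log K_{j+1}=16\log K_{j-1}.
\]
Let $y_u\ne0$. The lines counted in $D(u)$, if there are any, form a selection together with their vectors $z_\ell$. Its total size is $D(u)$. We have $K_{j-1}D(u)/k\le3$: for $j\ge1$ this follows from Lemma~\ref{layers}(b), and for $j=0$ from $K_{-1}=\sqrt2$ and $D(u)\le2k$. We apply Lemma~\ref{scale} with $K=K_{j-1}$ and add the line that was left out. With $c(u):=8+2h(u)/\log K_{j-1}$ this gives
\[
\sum_{\ell\ni u}\abs{\ip{z_\ell}{M[\ell]z_\ell}}\le c(u)\gamma,\qquad
\sum_{\ell\ni u}\norm{M[\ell]z_\ell}^2\le c(u)\gamma^2 .
\]
Since $\sum_uy_u^2c(u)\le40$, the claim (\ref{twolayers}) follows from (\ref{swap}).

We return to $x$. For a line $\ell$ let $j(\ell)$ be the least $j$ such that $\ell$ meets $S_j$. Call $u\in\ell$ \emph{high} on $\ell$ if $u\notin S_{j(\ell)+1}$. Write $x_\ell=x_\ell^-+x_\ell^+$, where $x_\ell^+$ carries the entries at the high points.

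A point is high on at most one line. Indeed, if $u$ were high on two lines with $j(\ell)\le j(\ell')=j$, then both lines would meet $S_j$ and $u\notin S_{j+1}$, contrary to Lemma~\ref{layers}(c). Thus
\[
\sum_\ell\norm{x_\ell^+}^2\le1 .
\]
Let $y^{(j)}$ agree with $x$ on $S_{j+1}\setminus S_{j-1}$ and vanish elsewhere. Then $\sum_{j\ge0}\norm{y^{(j)}}^2\le2$, and $x_\ell^-=y_\ell^{(j)}$ for $j=j(\ell)$. Summing (\ref{twolayers}) over $j$, we obtain
\[
\sum_\ell\abs{\ip{x_\ell^-}{M[\ell]x_\ell^-}}\le80\gamma,\qquad
\sum_\ell\norm{M[\ell]x_\ell^-}^2\le80\gamma^2 .
\]
We expand (\ref{lines}) and apply the Cauchy--Schwarz inequality to the mixed terms. This yields
\[
\abs{\ip{x}{Mx}}\le80\gamma+2\sqrt{80}\,\gamma+\gamma\le100\gamma .\qedhere
\]
\end{proof}

\begin{remark}
If the $E_i$ are adjacency matrices of weighted graphs, then $M$ is the adjacency matrix of their Cartesian product. Theorems~\ref{lower} and~\ref{upper} thus give, up to a universal factor, the largest spectral radius of an induced subgraph on at most $k$ vertices in any such product.
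\end{remark}

\section{Restricted isometry and Kronecker products}\label{sec:prod}
We now compare $G-I$ with its linear part $M$. The higher order terms are handled by a random partition of the coordinates, a standard device in decoupling \cite{PenG99}. For $0\le\tau\le1$ let $G(\tau):=\prod_i(I+\tau\hat E_i)$. If a random set $J$ contains each index independently with probability $\tau$, then $G(\tau)=\E\,G_J$. So Lemma~\ref{basic}(a) gives
\begin{equation}\label{mono}
\knorm{G(\tau)-I}\le\knorm{G-I}.
\end{equation}

\begin{lemma}\label{linear}
Let $\sigma:=\knorm{M}$ and $\delta:=\knorm{G-I}$.
\begin{enumerate}
\item[(a)] If $\sigma\le1/6$, then $\abs{\delta-\sigma}\le4\sigma^2$.
\item[(b)] In all cases, $\delta\ge\min\{\sigma/2,\,1/16\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $G-I-M=\sum_{r\ge2}P_r$ with $P_r:=\sum_{\#J=r}\prod_{i\in J}\hat E_i$. Assign each index independently and uniformly to one of $r$ classes $J_1,\dots,J_r$. A tuple $(i_1,\dots,i_r)$ lies in $J_1\times\cdots\times J_r$ with probability $r^{-r}$ if its entries are distinct, and with probability zero otherwise. As the $\hat E_i$ commute,
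\[
P_r=\frac{r^r}{r!}\,\E\,[M_{J_1}\cdots M_{J_r}] .
\]
By Lemma~\ref{basic}, $\knorm{P_r}\le(r^r/r!)\sigma^r$. The coefficient $r^r/r!$ equals $2$ for $r=2$ and grows by a factor less than $e$ in each step. Hence $\knorm{G-I-M}\le2\sigma^2/(1-e\sigma)\le4\sigma^2$.

(b) Choose $\tau\in[0,1]$ with $\tau\sigma=s:=\min\{\sigma,1/8\}$. Part (a) for the matrices $\tau E_i$ and (\ref{mono}) give $\delta\ge s-4s^2\ge s/2$.
\end{proof}

This brings us to the main result.

\begin{theorem}\label{main}
Let $A_1,\dots,A_N$ be matrices with normalized columns, let $A=A_1\otimes\cdots\otimes A_N$, and let $k\ge2$. With $\gamma_k=\max\{\max_i\delta_k^{A_i},\alpha_k,\beta_k\}$ as in Definition~\ref{gamma},
\[
\tfrac1{60}\min\{1,\gamma_k\}\ \le\ \min\{1,\delta_k^A\}\ \le\ 600\min\{1,\gamma_k\}.
\]
\end{theorem}
\begin{proof}
Here $\delta=\delta_k^A$, and $\gamma_k/30\le\sigma\le100\gamma_k$ by Theorems~\ref{lower} and~\ref{upper}. The left inequality follows from Lemma~\ref{linear}(b). If $\sigma\le1/6$, then $\delta\le5\sigma/3$ by Lemma~\ref{linear}(a), and otherwise $1\le6\sigma$. In both cases $\min\{1,\delta\}\le6\sigma\le600\gamma_k$.
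\end{proof}

\begin{corollary}\label{rec}
If $\gamma_{2k}\le1/600$, then every $k$-sparse solution of $Ax=b$ is recovered by $\ell_1$-minimization.
\end{corollary}
\begin{proof}
Theorem~\ref{upper} and Lemma~\ref{linear}(a) give $\delta_{2k}^A\le5/18$, so Lemma~\ref{candes} applies.
\end{proof}

The lower bound in Theorem~\ref{main} stops at $1/60$. The next theorem shows that a bound on $\gamma_k$ is necessary for every threshold below $1$. We use Whitney's theorem in the form of \cite{GilKS02}: for $f\in C[0,1]$ and $r\ge2$ there is a polynomial $P$ of degree less than $r$ with
\[
\max_{[0,1]}\abs{f-P}\le3\sup_{0\le\tau\le\tau+rh\le1}\abs{\Delta_h^rf(\tau)},\qquad
\Delta_h^rf(\tau):=\sum_{s=0}^r(-1)^{r-s}\binom rsf(\tau+sh).
\]
The use of high order differences is suggested by Pisier's work on $K$-convexity \cite{Pis82}.

\begin{theorem}\label{large}
In the setting of Theorem~\ref{main}, if $\delta_k^A<1$, then $\gamma_k\le9000/(1-\delta_k^A)^2$.
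\end{theorem}
\begin{proof}
Let $\delta:=\delta_k^A$ and $r:=\lceil6/(1-\delta)\rceil$, so that $\delta^r\le e^{-6}$. Let $0\le\tau\le\tau+rh\le1$. Assign each index independently to $J_0$ with probability $\tau$, to each of $J_1,\dots,J_r$ with probability $h$, and to no class otherwise. Expanding the product shows that
\[
\Delta_h^rG(\tau)=\E\,\big[G_{J_0}(G_{J_1}-I)\cdots(G_{J_r}-I)\big].
\]
By Lemma~\ref{basic}, $\knorm{\Delta_h^rG(\tau)}\le(1+\delta)\delta^r\le2e^{-6}$.

For a $k$-sparse unit vector $x$ put $f(\tau):=\ip{x}{G(\tau)x}-1$. Then $f(0)=0$, and $\abs f\le1$ by (\ref{mono}). Whitney's theorem provides $P$ with $\abs{f-P}\le6e^{-6}<0.015$. Markov's polynomial inequality gives $\abs{P'}\le2(r-1)^2\max\abs{P}\le74/(1-\delta)^2$ on $[0,1]$. For $\tau_0:=(1-\delta)^2/2400$ it follows that
\[
\abs{f(\tau_0)}\le0.03+74/2400<1/16 .
\]
Thus $\knorm{G(\tau_0)-I}<1/16$. Lemma~\ref{linear}(b) for the matrices $\tau_0E_i$ gives $\tau_0\knorm{M}<1/8$, and Theorem~\ref{lower} completes the proof.
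\end{proof}

For a Kronecker power it suffices to consider one set of columns and one vector.

\begin{corollary}\label{power}
Let $A_1=\cdots=A_N=B$ and $E:=B\T B-I$. Let $\gamma'$ be the maximum of $\delta_k^B$ and of the numbers
\[
\nu\,\abs{\ip{x}{E[T]x}},\qquad \sqrt\nu\,\norm{E[T]x},
\]
taken over all $\nu\in[N]$, column sets $T$ and unit vectors $x\in\R^T$ with $\nu\,(\#T)\,e^{\nu H(x)}\le k$. Then $\gamma'\le\gamma_k\le6\gamma'$.
\end{corollary}
\begin{proof}
The first inequality is clear. For an admissible selection with total size $t$ and total entropy $h$ put $w_i:=\max\{1/N,\,t_i/t,\,H(x_i)/h\}\le1$, where $0/0:=0$. Then $\sum_iw_i\le3$. The number $\nu=\lfloor1/w_i\rfloor\ge1/(2w_i)$ is allowed for $(T_i,x_i)$. So $\abs{\ip{x_i}{F_ix_i}}\le2w_i\gamma'$ and $\norm{F_ix_i}^2\le2w_i\gamma'^2$, and we sum over $i$.
\end{proof}

For the remaining computations we note some elementary estimates. Write a unit vector as $x=cv+w$, where $v$ is the standard basis vector at an entry of largest modulus and $w\perp v$. Put $\eta(x):=\norm{w}^2$. With $\eta=\eta(x)$, all squared entries of $x$ are at most $1-\eta$, and those of $w$ are at most $\eta$. Also $\ip{x}{Fx}=\ip{w}{F(w+2cv)}$ if $F$ is symmetric with zero diagonal. Hence
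\begin{equation}\label{eta}
\eta\le H(x),\qquad \eta\log(1/\eta)\le H(x),\qquad \abs{\ip{x}{Fx}}\le2\norm{F}\sqrt\eta .
\end{equation}

We can now find the optimal replacement for the product in (\ref{known}). Let $p:=\lceil\log k\rceil$ and $\omega_i:=1+\log(i/p)$ for $i>p$. For a nonincreasing sequence $d$ of nonnegative numbers, continued by zeros, define
\[
\Omega_k(d):=\sum_{i\le p}d_i+\Big(p\sum_{p<i\le k}\frac{d_i^2}{\omega_i}\Big)^{1/2}.
\]

\begin{corollary}\label{omega}
Let $d$ and $\mu$ be the nonincreasing rearrangements of $(\delta_k^{A_i})_i$ and $(\mathcal M(A_i))_i$. Then $\Omega_k(\mu)/40\le\gamma_k\le3\,\Omega_k(d)$, and hence
\[
\tfrac1{2400}\min\{1,\Omega_k(\mu)\}\le\min\{1,\delta_k^A\}\le1800\,\Omega_k(d).
\]
\end{corollary}
\begin{proof}
We have $d_1\le\Omega_k(d)$. An admissible selection has at most $k$ indices, and $\omega_i\le2p$ for $p<i\le k$. Hence $\beta_k^2\le\sum_{i\le k}d_i^2\le2\Omega_k(d)^2$. Let $\eta_1\ge\eta_2\ge\cdots$ be the values $\eta(x_i)$ of an admissible selection, sorted and continued by zeros. By (\ref{eta}) their sum is at most $p$, so $\eta_i\le p/i$, and
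\[
\sum_{i>p}\omega_i\eta_i\le\sum_i\eta_i\log(e/\eta_i)\le2p .
\]
By (\ref{eta}), the rearrangement inequality and the Cauchy--Schwarz inequality,
\[
\sum_{i\in J}\abs{\ip{x_i}{F_ix_i}}\le2\sum_{i\le k}d_i\sqrt{\eta_i}\le3\,\Omega_k(d).
\]

For the lower bound, number the factors so that $\mu_i=\mathcal M(A_i)$, and omit all indices with $\mu_i=0$. Let $T_i$ be a pair of columns attaining $\mu_i$, and let $x_i=(\sqrt{1-\theta_i},\sqrt{\theta_i})\T$ with $0\le\theta_i\le\frac12$. Then
\[
\abs{\ip{x_i}{F_ix_i}}\ge\mu_i\sqrt{2\theta_i},\qquad \norm{F_ix_i}=\mu_i,\qquad H(x_i)\le\theta_i\log(e/\theta_i).
\]
Note that $p\le\min\{2\log k,\,2\sqrt k,\,4k^{1/4}\}$. If all indices in $J$ are at most $2\sqrt k$ and the total entropy is $h$, then Lemma~\ref{scale} with $K=\sqrt k$ gives
\begin{equation}\label{pairs}
\sum_{i\in J}\mu_i\sqrt{2\theta_i}\le(9+8h/p)\gamma_k .
\end{equation}
Taking $\theta_i=\frac12$ for $i\le p$, we have $h\le p\log2$ and obtain $\sum_{i\le p}\mu_i\le15\gamma_k$.

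Next let $J=\{i:p<i\le2\sqrt k\}$ and $R:=(\sum_{i\in J}\mu_i^2/\omega_i)^{1/2}$. If $R^2\le p\mu_p^2$, then $\sqrt p\,R\le p\mu_p\le15\gamma_k$. Otherwise we may take $\theta_i:=p\mu_i^2/(2\omega_i^2R^2)\le\frac12$. From $\log y\le y-1$ we get $\theta\log(e/\theta)\le2\omega\theta+e^{-2\omega}$, so
\[
h\le p+e^{-2}\sum_{i>p}p^2/i^2\le(1+e^{-2})p .
\]
The left side of (\ref{pairs}) equals $\sqrt p\,R$, and thus $\sqrt p\,R\le19\gamma_k$.

Finally, with $\theta_i=0$ every selection of at most $\lfloor k/2\rfloor$ pairs is admissible. Hence $\sum_{i\le k}\mu_i^2\le3\gamma_k^2$. For $i>2\sqrt k$ we have $\omega_i\ge1-\log2+\frac14\log k\ge p/4$, so $p\sum_{2\sqrt k<i\le k}\mu_i^2/\omega_i\le12\gamma_k^2$. Altogether $\Omega_k(\mu)\le(15+19+\sqrt{12})\gamma_k\le40\gamma_k$.
\end{proof}

\begin{remark}
For factors with two columns we have $d=\mu$. So the upper bound of Corollary~\ref{omega} is optimal up to a universal factor, for every $k$ and every prescribed sequence $1\ge d_1\ge\cdots\ge d_N\ge0$. If all $d_i$ equal $\varepsilon$, then $\Omega_k(d)$ has the order
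\[
\varepsilon N\quad(N\le p),\qquad
\varepsilon\sqrt{\frac{Np}{1+\log(N/p)}}\quad(p\le N\le k),\qquad
\varepsilon\sqrt k\quad(N\ge k),
\]
whereas the product bound in (\ref{known}) is at least $\varepsilon N$.
\end{remark}

Theorem~\ref{main} is stronger than any such worst-case estimate. Even the restricted isometry constants of all orders of the factors do not determine the order of $\delta_k^A$.

\begin{example}\label{same}
Let $q\ge2$, $\varepsilon=q^{-2}$, $N=q$ and $k=q(q+1)$. Choose $B$ and $C$ as follows. The matrix $C\T C-I$ is the direct sum, over $r=1,\dots,q$, of $\varepsilon/\sqrt r$ times the adjacency matrix of the complete graph on $r+1$ vertices. The matrix $B\T B-I$ is $\varepsilon$ times the adjacency matrix of a star with $q$ leaves, padded with zeros to the same size. Both have norm $\varepsilon\sqrt q<1$, so $B$ and $C$ exist, and
\[
\delta_s^B=\delta_s^C=\varepsilon\sqrt{\min\{s-1,q\}}\qquad\text{for all } s .
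\]
For $B^{\otimes N}$, select in each factor the whole star and the basis vector at its centre. This selection is admissible, so $\gamma_k\ge\beta_k\ge\varepsilon q$.

The columns of $C\T C-I$ have norm $\varepsilon$. Hence an admissible selection for $C^{\otimes N}$, with $\eta_i=\eta(x_i)$, satisfies
\[
\norm{F_ix_i}\le\varepsilon+\varepsilon\sqrt{q\eta_i},\qquad
\abs{\ip{x_i}{F_ix_i}}\le2\varepsilon\sqrt{\eta_i}+\varepsilon\sqrt q\,\eta_i,\qquad
\sum_i\eta_i\le\log k .
\]
This gives $\gamma_k\le3\varepsilon\sqrt q\log k$. By Theorem~\ref{main}, there is a universal $c>0$ such that for large $q$
\[
\delta_k^{B^{\otimes N}}\ \ge\ c\,\frac{k^{1/4}}{\log k}\ \delta_k^{C^{\otimes N}} .
\]
\end{example}

\begin{example}
Neither $\alpha_k$ nor $\beta_k$ can be omitted from $\gamma_k$. Let $N\ge2$, and let all factors have two columns and mutual incoherence $\varepsilon>0$.

For $k=2N\cdot2^N$ the vectors $x_i=(1,1)\T/\sqrt2$ give $\alpha_k\ge\varepsilon N$. The other two terms are at most $\varepsilon\sqrt N$.

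For $k=2N$ basis vectors give $\beta_k\ge\varepsilon\sqrt N$. On the other hand, an admissible selection containing $\nu\ge1$ pairs has total entropy $h\le\log(N/\nu)$. We apply (\ref{eta}) separately to the indices with $\eta(x_i)>N^{-1/2}$ and to the others, and obtain
\[
\sum_i\sqrt{\eta(x_i)}\le N^{1/4}h+\sqrt{2\nu h/\log N}\le N^{1/4}\log N+\sqrt{N/\log N}.
\]
So $\alpha_k=o(\varepsilon\sqrt N)$ as $N\to\infty$.
\end{example}

\section{Conclusion}
The lower bound of Jokar and Mehrmann, supplemented by the two terms $\alpha_k$ and $\beta_k$, gives the order of $\min\{1,\delta_k^A\}$ for every Kronecker product with normalized columns. The constants do not depend on the sparsity or on the number and sizes of the factors. We have not determined the best numerical constants, nor the order of $\delta_k^A$ when it exceeds $1$.

\end{document}
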